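\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,geometry,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\alg}{\mathrm{ALG}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\X}{\mathcal{X}}

\title{Pandora's Box with Correlations:\\ The Approximation Threshold Below Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the correlated Pandora's Box problem, $n$ boxes hold costs drawn from a joint
distribution that is known through samples. The goal is to minimize the number
of probes plus the cost of the selected box. Chawla, Gergatsouli, Teng, Tzamos
and Zhang gave a $9.22$-approximation to the best partially adaptive strategy.
Bansal, Huang and Zhu brought the factor down to $4$, the best possible constant.

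We give a polynomial-time algorithm whose ratio is below $4$ for every $n$,
namely
\[
 4\cos^2\Big(\frac{\pi}{\ln n+4}\Big)=4-\frac{4\pi^2-o(1)}{\ln^2 n}.
\]
The coefficient $4\pi^2$ is optimal unless NP $\subseteq$ BPP, even for
algorithms that output fully adaptive strategies. If the benchmark's number of
probes varies by a factor of at most $\Delta$, we obtain the ratio
$4\cos^2(\pi/(\ln\Delta+5))$. This is a constant below $4$ that does not depend
on $n$, and it is optimal up to an additive $O(\ln^{-3}\Delta)$.
\end{abstract}

\section{Introduction}

A buyer comparing sellers pays for each alternative examined, and must decide
when further search is no longer worth its price. The Pandora's Box problem of
Weitzman \cite{Wei79} models this trade-off. An index rule solves it when the
alternatives are independent.

Chawla, Gergatsouli, Teng, Tzamos and Zhang \cite{CGTTZ} dropped the independence
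assumption. In their problem, $n$ boxes hold arbitrarily correlated costs, each
probe takes one step, and the searcher pays the number of probes plus the cost of
the selected box. The best fully adaptive (FA) strategy cannot be learned from
samples. They therefore compete with the best partially adaptive (PA) strategy,
which commits to a probing order and adapts only its decision to stop.

Their main theorem is a $9.22$-approximation to this benchmark. Gergatsouli and
Tzamos \cite{GT23} improved the factor to $4.428$, and Bansal, Huang and Zhu
\cite{BHZ25} improved it to $4$ (or $4+\varepsilon$ from samples). No smaller
constant is possible, because the problem contains min-sum set cover (MSSC), for
which ratio $4-\varepsilon$ is NP-hard \cite{FLT04}. That result fixes
$\varepsilon$ and lets $n$ grow. It leaves open which ratio can be achieved with
$n$ boxes.

\textbf{We show that the best ratio achievable in polynomial time is
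$4-(4\pi^2+o(1))/\ln^2 n$, assuming NP $\not\subseteq$ BPP.} In the worst case
the gain over $4$ vanishes as $n$ grows, as it must. It is a constant against
benchmarks whose running times span a bounded number of scales.

\subsection{Results and Techniques}

\paragraph{A ratio below four.}
Theorem~\ref{thm:main} gives a PA strategy with ratio
\[
 \rho(n)=4\cos^2\Big(\frac{\pi}{\ln n+4}\Big).
\]
This bound already includes the sampling error. It is below $3.09$ for ten boxes,
below $3.5$ for a hundred, and below $3.88$ for a million.

We round a linear program by releasing its time slots one after another on a
continuous clock. Each released slot generates probes at rate one, and the search
ends when the best cost seen falls below a rising threshold. A short argument
reduces the analysis to five conditions on the release times and the threshold.
For a target ratio $\Gamma$, they lead to the equation
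$g''-g'+g/\Gamma=0$. When $\Gamma<4$ its solutions oscillate, so the conditions
eventually fail. But they only have to hold until the threshold reaches $n$,
because the search can then afford to probe every box. Fitting this growth into
half an oscillation gives $\rho(n)$.

\paragraph{A matching lower bound.}
Theorem~\ref{thm:lb} shows that $4\pi^2$ cannot be replaced by a larger constant.
The hard instances consist of weighted copies of a maximum coverage instance. We
bound their gap by the quotient in a truncated Hardy inequality, and choose the
weights to make this quotient nearly extremal. These are in effect MSSC
instances. To our knowledge, both bounds are new for MSSC as well.

\paragraph{Extensions.}
The \emph{spread} of a strategy is the ratio between its largest and smallest
number of probes. Section~\ref{sec:spread} shows that the spread $\Delta$ of the
benchmark can take the place of $n$ in both bounds. Section~\ref{sec:times}
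treats unequal probing times. Table~\ref{tab} collects the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|}
\hline
 & Earlier work & $n$ boxes & Benchmark of spread $\Delta$\\ \hline
PA vs PA, upper bound & $4$ \cite{BHZ25}
 & $4\cos^2\frac{\pi}{\ln n+4}$ & $4\cos^2\frac{\pi}{\ln\Delta+5}$\\ \hline
FA vs PA, lower bound & $4-\varepsilon$ \cite{FLT04}
 & $4-\frac{4\pi^2+\varepsilon}{\ln^2 n}$
 & $4-\frac{4\pi^2}{\ln^2\Delta}-O\big(\frac1{\ln^3\Delta}\big)$\\ \hline
\end{tabular}
\caption{The third column is Theorems~\ref{thm:main} and~\ref{thm:lb}. The fourth
is Theorems~\ref{thm:spread} and~\ref{thm:spreadlb}.}
\label{tab}
\end{table}

\subsection{Related Work}

The closest work is \cite{BHZ25}. We take two ideas from it: rounding the linear
program of \cite{CGTTZ} by Poisson arrivals, and accepting a box when its cost is
at most the expected wait for a useful arrival. Their arrival rates come from the
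scale-invariant kernel of Bansal, Batra, Farhadi and Tetali \cite{BBFT21}. Our
additions are an analysis that allows general release times and thresholds, and a
choice of these that is not scale invariant.

Sheng, Xu and Zhang \cite{SXZ} recently gave a $4$-approximation for generalized
MSSC, using a different change of the time variable. Their bound saves an
additive constant per scenario, which gives $4-\Omega(1/n)$ for MSSC. The FA
benchmark for explicit distributions is studied in \cite{CGMT23}, and an online
version of the problem in \cite{GT22}.

Combining weighted copies of a hard coverage instance is the method of Feige,
Lov\'asz and Tetali \cite{FLT04}. Our coverage instance is Feige's construction
\cite{Fei98}, applied to the label cover instances of Dinur and Steurer
\cite{DS14}. Corrections of order $\ln^{-2}n$ are classical for finite sections
of inequalities such as Hardy's and Hilbert's; see Wilf \cite{Wil70}.

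\section{Model}

There are $n\ge2$ boxes. A scenario $s$ is drawn from a distribution
$\mathcal D$, and box $i$ then holds a cost $c_{is}\ge0$. Write
$c_s^{\min}=\min_i c_{is}$, and assume that its expectation is finite. A strategy
probes boxes one at a time and sees their costs. If it stops after probing the
nonempty set $\mathcal P$, it pays $|\mathcal P|+\min_{i\in\mathcal P}c_{is}$.
Its \emph{cost} is its expected payment, which is at least $1$. We use the
following classes from \cite{CGTTZ}.

\begin{definition}[Classes of strategies]
An \emph{FA} strategy may base every decision on the costs seen so far. A
\emph{PA} strategy chooses its probing order in advance, possibly at random, and
uses the observed costs only to decide when to stop. A \emph{scenario-aware PA
(SPA)} strategy also chooses its order in advance, but is told $s$ before it
decides when to stop.
\end{definition}

Let $\opt$ be the least cost of an SPA strategy, that is,
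\[
 \opt=\min_{\sigma}\ \E_s\Big[\min_j\,(j+c_{\sigma(j)s})\Big],
\]
where $\sigma$ ranges over the orders of the boxes. No PA strategy costs less
than $\opt$. Our algorithms access $\mathcal D$ through independent samples. We
count elementary operations on real numbers as single steps.

\section{A relaxation and how to learn it}\label{sec:lp}

Let $\X$ be the set of doubly stochastic $n\times n$ matrices. The entry $x_{ij}$
is the extent to which box $i$ is probed in slot $j$. Each slot has a
\emph{price} $d_j\in[j,n]$. The main theorem uses $d_j=j$, and other prices
appear only in Section~\ref{sec:spread}. For $x\in\X$, define
\begin{equation}\label{eq:phi}
 \phi_s(x)=\min\Big\{\sum_{i,j}(d_j+c_{is})z_{ij}\ :\
 0\le z_{ij}\le x_{ij},\ \sum_{i,j}z_{ij}=1\Big\},
 \qquad \Phi(x)=\E_s[\phi_s(x)].
\end{equation}
For $d_j=j$, minimizing $\Phi$ is the program LP-SPA of \cite{CGTTZ}. Taking $x$
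to be a permutation matrix shows that in this case $\min_\X\Phi\le\opt$.

The relaxation can be solved from samples, as was also observed in \cite{BHZ25}.
Appendix~\ref{app:learn} proves the form that we need.

\begin{lemma}\label{lem:learn}
For any prices and any $\varepsilon,\delta\in(0,1)$, we can find $x\in\X$ with
$\Phi(x)\le\min_\X\Phi+\varepsilon$ with probability at least $1-\delta$. The
time and the number of samples are polynomial in $n$, $1/\varepsilon$ and
$\log(1/\delta)$.
\end{lemma}

\section{An upper bound against the partially adaptive benchmark}\label{sec:ub}

Our rounding runs in a continuous time $t$. It is specified by a release time for
each slot, a budget $f(t)$ for the expected number of probes up to time $t$, and
an acceptance threshold $b(t)$.

\begin{definition}\label{def:clock}
Let $\Gamma\ge2$. A \emph{$\Gamma$-clock} for the prices $d$ consists of a
horizon $L\ge0$, release times $0\le r_1\le\dots\le r_n\le L$, and continuous,
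piecewise smooth functions $f,b$ on $[0,L]$. Here $f(0)=0$, and $b$ is positive
and increasing. With $g=f+b$, we require:
\begin{enumerate}[label=(C\arabic*),nosep]
\item $|\{j:r_j\le t\}|\le f'(t)$ for almost every $t\in[0,L]$;
\item $g'=b$;
\item $g(r_j)\le\Gamma d_j$ for every $j$;
\item $g\le(\Gamma-1)b$;
\item $b(L)\ge n$.
\end{enumerate}
\end{definition}

The first lemma rounds $x$ with any clock. The second supplies the functions from
which we build our clocks.

\begin{lemma}\label{lem:round}
Given a $\Gamma$-clock and $x\in\X$, Algorithm~1 below is a PA strategy whose
expected payment in every scenario $s$ is at most $\Gamma\phi_s(x)$.
\end{lemma}

\begin{lemma}\label{lem:sine}
Let $0<\theta\le\pi/4$ and $\Gamma=4\cos^2\theta$. There are explicit smooth
functions $f,b$ on an interval $[0,L_\theta]$ such that $b$ is increasing and,
with $g=f+b$,
\[
 f(0)=0,\quad b(0)=\Gamma,\quad f'=g/\Gamma,\quad g'=b,\quad
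 g\le(\Gamma-1)b,\quad b(L_\theta)\ge e^{\pi/\theta-3.7}.
\]
\end{lemma}

Together with Lemma~\ref{lem:learn}, these give the main theorem.

\begin{theorem}\label{thm:main}
With time and samples polynomial in $n$ and $\log(1/\delta)$, we can find a PA
strategy that, with probability at least $1-\delta$ over the samples, has cost at
most
\[
 4\cos^2\Big(\frac{\pi}{\ln n+4}\Big)\cdot\opt .
\]
\end{theorem}

\begin{proof}
Take $d_j=j$. Apply Lemma~\ref{lem:sine} with $\theta=\pi/(\ln n+3.7)$, and set
$L=L_\theta$. This gives (C2), (C4) and (C5). Let $r_j$ be the first time at
which $g\ge\Gamma j$, or $L$ if there is none. Since $g$ is continuous and
$g(0)=\Gamma$, (C3) holds. If $r_j\le t<L$, then $j\le g(t)/\Gamma=f'(t)$, which
gives (C1).

Let $\varepsilon=(\rho(n)-\Gamma)/4$. The derivative of $4\cos^2(\pi/v)$ is
$\Theta(v^{-3})$ for $v\ge4$, so $\varepsilon=\Omega(\ln^{-3}n)$. By
Lemmas~\ref{lem:learn} and~\ref{lem:round}, we obtain a strategy of cost at most
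$\Gamma(\opt+\varepsilon)$. This is at most $\rho(n)\opt$ because $\opt\ge1$.
\end{proof}

\subsection{Rounding with a clock}

\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Input: $x\in\X$ and a $\Gamma$-clock.
\begin{enumerate}[nosep]
\item Each pair $(i,j)$ arrives according to an independent Poisson process of
rate $x_{ij}$ on $[r_j,L)$. When it arrives, probe box $i$ unless it has been
probed already.
\item Stop at the first time $t<L$ at which the least cost seen is at most
$b(t)$.
\item If time $L$ is reached, probe all remaining boxes in index order and stop.
\end{enumerate}
\end{minipage}}
\end{center}

Only the first arrival of each pair matters. These $n^2$ times can be drawn in
advance, and they determine the probing order. Algorithm~1 is therefore an
efficient PA strategy.

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Fix $s$, and let $z$ attain the minimum in \eqref{eq:phi}. For a pair $a=(i,j)$,
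write $c_a=c_{is}$, $d_a=d_j$ and $r_a=r_j$. Let $m_a$ be the first
$t\in[r_a,L]$ with $b(t)\ge c_a$, or $L$ if there is none. Call $a$
\emph{active} at time $t<L$ if $m_a\le t$. An active pair has been released and
satisfies $c_a\le b(t)$. Define
\[
 y(t)=\sum_{a\text{ active}}z_a,\qquad
 C(t)=\sum_{a\text{ active}}z_ac_a,\qquad
 Y(t)=\sum_{a\text{ active}}z_a(t-r_a),\qquad
 \bar c=\sum_a z_ac_a .
\]
Then $y\le1$, $C\le\bar c$ and $c_s^{\min}\le\bar c$.

Let $\tau\le L$ be the time at which the search ends, and let
$S(t)=\Pr[\tau>t]$. If $\tau<L$, let $G\ge0$ be $b(\tau)$ minus the selected
cost. If $\tau=L$, let $G=0$. All integrals in this proof are over $[0,L]$.

\paragraph{Arrivals of active pairs.}
If $\tau>t$, then no pair $a$ that is active at $t$ has arrived during
$[r_a,t]$. Since $z\le x$,
\begin{equation}\label{eq:surv}
 S(t)\le e^{-Y(t)}\le\frac1{1+Y(t)} .
\end{equation}
Suppose that an active pair $a$ arrives at time $t$ while the search is running.
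Then the search ends at $t$, and $G\ge b(t)-c_a\ge0$. Almost surely there is at
most one such arrival. While the search runs, pair $a$ arrives at rate
$x_a\ge z_a$. Hence
\begin{equation}\label{eq:gain}
 \Pr[\tau<L]\ge\int Sy,\qquad \E[G]\ge\int S\,(yb-C).
\end{equation}

\paragraph{The expected payment.}
Each column of $x$ sums to one, so by (C1) the total arrival rate is at most
$f'$. As $\tau$ is a bounded stopping time, the expected number of arrivals in
$[0,\tau]$ is at most $\E[f(\tau)]$. The rest of the payment is $b(\tau)-G$ if
$\tau<L$. If $\tau=L$, it is at most $n+c_s^{\min}\le b(L)+\bar c$ by (C5). Also,
$\E[g(\tau)]=g(0)+\int Sb$ by (C2). Using both parts of \eqref{eq:gain}, the
expected payment $\alg_s$ satisfies
\begin{align}
 \alg_s&\le \E[g(\tau)]-\E[G]+\bar c\,\Pr[\tau=L]\notag\\
 &\le g(0)+\int S(1-y)(b+C)+\int SyC+\bar c\,\Pr[\tau=L]\notag\\
 &\le g(0)+\int (1-y)\,S\,(b+C)+\bar c.\label{eq:pay}
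\end{align}

\paragraph{A linear bound.}
Call an active pair \emph{young} at time $t$ if $t<r_a+1$. Let $\ell_a\le1$ be
the total time for which $a$ is young. An active pair that is not young has
$c_a\le b(t)\le b(t)(t-r_a)$. Thus
$C\le bY+\sum_{a\text{ young}}z_ac_a$, and \eqref{eq:surv} gives
\[
 S\,(b+C)\le b+\sum_{a\text{ young}}z_ac_a .
\]
Since $\sum_a z_a=1$, (C2) gives $\int(1-y)b=\sum_a z_a\big(g(m_a)-g(0)\big)$.
Substituting in \eqref{eq:pay},
\[
 \alg_s\le\sum_a z_a\big(g(m_a)+c_a+\ell_ac_a\big).
\]

It remains to bound each bracket by $\Gamma(d_a+c_a)$. If $m_a=r_a$, the bracket
is at most $\Gamma d_a+2c_a$ by (C3), and $\Gamma\ge2$.

If $m_a>r_a$, then $b(m_a)\le c_a$ by continuity, so $g(m_a)+c_a\le\Gamma c_a$ by
(C4). We claim that $\ell_ac_a\le\Gamma d_a$. If $m_a=L$, then $\ell_a=0$.
Otherwise $c_a=b(m_a)\le g(m_a)$, because $f\ge0$ by (C1). Moreover
$\ell_a\le(1-(m_a-r_a))_+\le e^{-(m_a-r_a)}$. Since $g'=b\le g$,
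\[
 \ell_ac_a\le e^{-(m_a-r_a)}g(m_a)\le g(r_a)\le\Gamma d_a. \qedhere
\]
\end{proof}

\subsection{An oscillating clock}

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
Let $\kappa=\frac12\tan\theta$, $L_\theta=(\pi-4\theta)/\kappa$ and
\[
 \psi_k(t)=\frac{\Gamma}{\sin2\theta}\,e^{t/2}\sin(\kappa t+k\theta).
\]
On $[0,L_\theta]$ we have $\psi_3>0$ and $\psi_4\ge0$. The addition formulas give
\[
 \psi_k'=\frac{\psi_{k+1}}{2\cos\theta},\qquad
 \psi_0+\psi_2=2\cos\theta\cdot\psi_1,\qquad
 \psi_0+\psi_4=2\cos2\theta\cdot\psi_2=(\Gamma-2)\psi_2 .
\]
Take $f=\psi_0$ and $b=\psi_2$. Then $f(0)=0$, $b(0)=\Gamma$ and $b'>0$. From
$g=2\cos\theta\cdot\psi_1$ we get $g'=b$ and $f'=g/\Gamma$. Also
$(\Gamma-1)b-g=\psi_4\ge0$.

Finally, $b(L_\theta)=\Gamma e^{(\pi-4\theta)\cot\theta}$. We have $\Gamma\ge2$,
$\cot\theta\ge(\cos\theta)/\theta\ge1/\theta-\theta/2$ and
$(\pi-4\theta)\theta/2\le\pi^2/32$. Therefore
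\[
 \ln b(L_\theta)\ge\ln2+\frac\pi\theta-4-\frac{\pi^2}{32}
 \ge\frac\pi\theta-3.7. \qedhere
\]
\end{proof}

\section{A matching lower bound for FA strategies}\label{sec:lb}

We say that a randomized polynomial-time algorithm \emph{achieves ratio} $\alpha$
if, with probability at least $2/3$, it outputs an FA strategy that runs in
polynomial time and costs at most $\alpha$ times the benchmark.

\begin{theorem}\label{thm:lb}
Assume NP $\not\subseteq$ BPP, and fix $\varepsilon>0$. No algorithm achieves
ratio $4-(4\pi^2+\varepsilon)/\ln^2n$ against the best PA strategy for all
sufficiently large $n$. This holds even when $\mathcal D$ is given explicitly and
all costs lie in $\{0,n\}$.
\end{theorem}

We need the hardness of maximum coverage with an error far below $\ln^{-2}n$.
The following lemma is proved in Appendix~\ref{app:cover}.

\begin{lemma}\label{lem:cover}
There is an NP-hard promise problem with the following randomized polynomial-time
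reduction. An instance of sufficiently large size $\nu$ is mapped to a positive
integer $K\le\nu$ and $N=\nu^2$ subsets of a universe $U$. With
$\eta=\ln^{-5}\nu$:
\begin{itemize}[nosep]
\item for a yes-instance, some $K$ of the sets cover $U$;
\item for a no-instance, with probability at least $0.99$, for every $\ell\ge0$,
any $\ell$ of the sets leave at least a fraction $e^{-\ell/K}-\eta$ of $U$
uncovered.
\end{itemize}
\end{lemma}

We call these two properties of a set system the \emph{yes case} and the
\emph{no case}. The next lemma turns them into a gap for the search problem. Its
implied constants are absolute.

\begin{lemma}\label{lem:stack}
Let $0<\omega\le1/4$. From a set system as above we can construct, in time
polynomial in $\nu$ and $e^{1/\omega}$, a number $V\ge1$ and a search instance
with costs in $\{0,n\}$ and $N\le n\le3\lceil1/\eta\rceil e^{\pi/(2\omega)}N$
boxes, such that:
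\begin{itemize}[nosep]
\item in the yes case, some PA strategy of spread at most $3e^{\pi/(2\omega)}$
costs at most $V$;
\item in the no case, every FA strategy costs at least
$\big(4-16\omega^2-O(\omega^3+\sqrt\eta)\big)V$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
Choose a constant $B$ with $(4\pi^2+\varepsilon)/(B+3)^2>4\pi^2/B^2$. Apply the
two lemmas with $\omega=\pi/(2B\ln\nu)$. The construction takes polynomial time,
and $n\le\nu^{B+3}$ for large $\nu$.

In the yes case, an algorithm with the stated ratio outputs, with probability at
least $2/3$, a strategy of cost at most
\[
 \Big(4-\frac{4\pi^2+\varepsilon}{(B+3)^2\ln^2\nu}\Big)V .
\]
In the no case every strategy costs at least
\[
 \Big(4-\frac{4\pi^2}{B^2\ln^2\nu}-O(\ln^{-5/2}\nu)\Big)V .
\]
The second bound exceeds the first by $\Omega(\ln^{-2}\nu)$. A run of a strategy
pays at most $2n$, so polynomially many simulated runs distinguish the two cases
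with high probability. This would put NP in BPP.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stack}]
Norms and inner products are those of $L^2(\mathbb R)$.

\paragraph{The weights.}
Let $\lambda^*\in(\frac\pi{2\omega},\frac\pi\omega)$ satisfy
$\tan(\omega\lambda^*)=-2\omega$. The function $e^{\lambda/2}\sin(\omega\lambda)$
increases on $[0,\lambda^*]$ and has derivative zero at $\lambda^*$. Define
\[
 a(\lambda)=\begin{cases}
 0&\lambda\le0,\\
 \sin(\omega\lambda)/\omega&0\le\lambda\le\lambda^*,\\
 a(\lambda^*)\,e^{-(\lambda-\lambda^*)/2}&\lambda>\lambda^*.
 \end{cases}
\]
Then $a(\lambda^*)=2/\sqrt{1+4\omega^2}\in[1,2]$ and
$a'(\lambda^*)=-a(\lambda^*)/2$. Integrating over $[0,\frac\pi{2\omega}]$ shows
that $\|a\|^2\ge\pi/(4\omega^3)$. Integrating by parts on $[0,\lambda^*]$ and
adding the tail gives
\begin{equation}\label{eq:energy}
 \|a'\|^2=\omega^2\int_0^{\lambda^*}a^2-\frac{a(\lambda^*)^2}2
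 +\frac{a(\lambda^*)^2}4\le\omega^2\|a\|^2 .
\end{equation}

Let $A=\lceil1/\eta\rceil$ and $u(\lambda)=Ae^{\lambda/2}a(\lambda)$. This
function increases on $[0,\lambda^*]$ and is constant afterwards. Let
$M=\lceil u(\lambda^*)\rceil$, so that $A\le M\le3Ae^{\pi/(2\omega)}$. For
$j\in[M]$, define $\lambda_j\in[0,\lambda^*)$ by $u(\lambda_j)=j-1$. Set
$w_j=e^{-\lambda_j}$ and $W=\sum_jw_j$. Then
\[
 m(\lambda):=|\{j:w_j>e^{-\lambda}\}|=\lceil u(\lambda)\rceil .
\]

\paragraph{The instance.}
Take $M$ disjoint copies of the set system, with one box for each set, so that
$n=MN$. A scenario consists of a copy $j$, chosen with probability $w_j/W$, and a
uniformly random element of that copy. A box has cost $0$ if its set contains the
element, and cost $n$ otherwise. Rounding the weights to rationals with relative
error $\eta$ changes all expected payments by a factor $1\pm O(\eta)$. The error
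term absorbs this, so we calculate with the exact weights.

\paragraph{The yes case.}
Probe the $K$ covering sets of copy $1$, then those of copy $2$, and so on. Stop
once a zero has been seen and at least $KA$ boxes have been probed. This strategy
has spread at most $M/A$ and cost at most
\[
 V:=\frac KW\sum_jw_j\max\{j,A\}.
\]
By the triangle inequality for the $L^2$ norm,
\[
 \sum_jjw_j=\int_0^\infty\frac{m(m+1)}2\,e^{-\lambda}d\lambda
 \le\frac12\int_0^\infty(u+2)^2e^{-\lambda}d\lambda
 \le\frac12\big(A\|a\|+2\big)^2 .
\]
Also $\sum_{j<A}(A-j)w_j\le A^2/2$. Since $\|a\|^2\ge\pi/(4\omega^3)$,
\begin{equation}\label{eq:yes}
 V\le\frac{KA^2\|a\|^2}{2W}\big(1+O(\eta+\omega^3)\big).
\end{equation}

\paragraph{The no case.}
Fix an FA strategy and its random choices. Until it finds a zero it sees only the
cost $n$, so it follows a fixed sequence. Extend this sequence to an order of all
the boxes. Let $Q(\ell)$ be the probability that its first $\ell$ boxes contain no
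zero. Stopping without a zero costs at least $n$, so the strategy costs at least
$\sum_{\ell=0}^{n-1}Q(\ell)$.

Let $H=\ln(1/\eta)$. On $[M]\times[0,H]$, with counting measure times length,
consider $F(j,h)=w_je^{-h}$. The set $\{F>e^{-\lambda}\}$ has measure
\[
 D(\lambda)=\int_0^Hm(\lambda-h)\,dh\le MH\le n/K,
\]
where we used $N/K\ge\nu\ge H$. Suppose that $\ell_j$ of the first $\ell$ boxes
belong to copy $j$. Then
\[
 W\,Q(\ell)\ge\sum_jw_j\big(e^{-\ell_j/K}-\eta\big)_+
 \ge\int_0^\infty\big(D(\lambda)-\ell/K\big)_+\,e^{-\lambda}d\lambda .
\]
For the second inequality, note that the middle sum is the integral of $F$
outside the set $\{(j,h):h\le\ell_j/K\}$. This set has measure at most $\ell/K$,
so it removes at most that much from each set $\{F>e^{-\lambda}\}$.

As $D\le n/K$, we have $\sum_{\ell=0}^{n-1}(D-\ell/K)_+\ge KD^2/2$. Write
$a_h(\lambda)=a(\lambda-h)$. Since $m\ge u$, the strategy costs at least
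\begin{equation}\label{eq:no}
 \frac K{2W}\int_0^\infty D(\lambda)^2e^{-\lambda}d\lambda
 \ge\frac{KA^2}{2W}\Big\|\int_0^He^{-h/2}a_h\,dh\Big\|^2 .
\end{equation}
From $\|a_h-a_k\|\le|h-k|\,\|a'\|$ and \eqref{eq:energy},
\[
 \langle a_h,a_k\rangle=\|a\|^2-\tfrac12\|a_h-a_k\|^2
 \ge\|a\|^2\big(1-\tfrac12\omega^2(h-k)^2\big).
\]
Furthermore,
\[
 \int_0^He^{-h/2}dh=2(1-\sqrt\eta),\qquad
 \int_0^\infty\!\!\int_0^\infty e^{-(h+k)/2}(h-k)^2\,dh\,dk=32 .
\]
So the squared norm in \eqref{eq:no} is at least
$\|a\|^2\big(4(1-\sqrt\eta)^2-16\omega^2\big)$. Comparing with \eqref{eq:yes}
proves the lemma.
\end{proof}

\section{Extension to benchmarks of bounded spread}\label{sec:spread}

A strategy has spread at most $\Delta$ if its number of probes always lies
between two integers $T\le T'$ with $T'/T\le\Delta$. A non-adaptive strategy has
spread $1$, and every strategy has spread at most $n$. The following algorithm
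does not need to know $T$ or $\Delta$.

\begin{theorem}\label{thm:spread}
With time and samples polynomial in $n$ and $\log(1/\delta)$, we can find a PA
strategy with the following property, with probability at least $1-\delta$. For
every $\Delta\ge1$, its cost is at most $4\cos^2\big(\pi/(\ln\Delta+5)\big)$
times that of any SPA strategy of spread at most $\Delta$.
\end{theorem}

\begin{proof}
Fix integers $1\le T\le T'\le n$, and let $\Delta=T'/T$. Use the prices
$d_j=\max\{j,T\}$ for $j\le T'$ and $d_j=n$ for $j>T'$. Consider an SPA strategy
that always makes between $T$ and $T'$ probes. If it selects the box in slot $j$,
it has made at least $d_j$ probes. Its cost is therefore at least $\min_\X\Phi$.

Let $\theta=\pi/(\ln\Delta+4.9)$, so that $\Gamma=4\cos^2\theta\ge5/2$. Multiply
the functions of Lemma~\ref{lem:sine} by $T$. Then $g(0)=\Gamma T$ and
$b(L_\theta)\ge e^{1.2}T'\ge3T'$. Continue the functions past $L_\theta$ by
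$f'=T'$ and $b'=b-T'$. This preserves $g'=b$ and makes $b$ increase without
bound. It also preserves (C4), because
\[
 \big((\Gamma-1)b-g\big)'=(\Gamma-2)b-(\Gamma-1)T'\ge(2\Gamma-5)T'\ge0 .
\]

Let $L$ be the first time at which $b\ge n$. For $j\le T'$, let $r_j$ be the
first time in $[0,L]$ at which $g\ge\Gamma d_j$, or $L$ if there is none. For
$j>T'$, let $r_j=L$. At a time $t<L$, at most $\min\{g(t)/\Gamma,T'\}$ slots have
been released, so (C1) holds. Condition (C3) holds for $j\le T'$ by continuity.
For $j>T'$ we need $g(L)\le\Gamma n$. If $L=0$, then $g(L)=\Gamma T$. Otherwise
$b(L)=n$, and (C4) applies. We thus have a $\Gamma$-clock, and
Lemmas~\ref{lem:learn} and~\ref{lem:round} give a strategy of cost at most
$\Gamma(\min_\X\Phi+\varepsilon)$.

Do this for all pairs $(T,T')$, each with failure probability $\delta/(2n^2)$.
Since $b(L)\le4n$, each resulting strategy pays between $c_s^{\min}$ and
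$c_s^{\min}+5n$ in scenario $s$. Using fresh samples, estimate the expected
excess of each over $c_s^{\min}$ to within $\varepsilon$, and output the strategy
with the smallest estimate. This loses at most $2\varepsilon$ more. The stated
ratio exceeds $\Gamma$ by $\Omega(\ln^{-3}n)$ and increases with $\Delta$. As
every strategy costs at least $1$, a suitable $\varepsilon=\Theta(\ln^{-3}n)$
completes the proof.
\end{proof}

This ratio equals $4-4\pi^2/\ln^2\Delta+O(\ln^{-3}\Delta)$, which is optimal up
to the last term.

\begin{theorem}\label{thm:spreadlb}
Assume NP $\not\subseteq$ BPP. There is a constant $C_0$ such that, for every
sufficiently large fixed $\Delta$, no algorithm achieves ratio
$4-4\pi^2/\ln^2\Delta-C_0/\ln^3\Delta$ against the best PA strategy of spread at
most $\Delta$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:stack} with $\omega=\pi/(2\ln(\Delta/3))$. The strategy of
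the yes case has spread at most $\Delta$. The gap is at least
$4-4\pi^2/\ln^2\Delta-O(\ln^{-3}\Delta+\sqrt\eta)$, and $\eta\to0$ as $\nu$
grows. Distinguish the two cases by simulation, as in Theorem~\ref{thm:lb}.
\end{proof}

\section{Unequal probing times}\label{sec:times}

Suppose that probing box $i$ takes a positive integer time $p_i$, and let
$P=\sum_ip_i$. A strategy now pays its total probing time plus the selected cost.

\begin{theorem}
With time and samples polynomial in $P$ and $\log(1/\delta)$, we can find, with
probability at least $1-\delta$, a PA strategy whose cost is at most $\rho(P)$
times that of the best SPA strategy.
\end{theorem}

\begin{proof}
Use slots $j\in[P]$ with prices $d_j=j$. Let $\X$ consist of the nonnegative
$n\times P$ matrices with
\[
 \sum_jx_{ij}=1\quad\text{for every }i,\qquad
 \sum_i\sum_{j'\le j}p_ix_{ij'}\le j\quad\text{for every }j .
\]
An order gives a point of $\X$ by assigning each box to the slot in which its
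probe ends. So $\min_\X\Phi$ is again at most the cost of the best SPA strategy.

Replace $n$ by $P$ in Definition~\ref{def:clock}. The released slots always form
a prefix. By the second constraint and (C1), probing time is therefore spent at
expected rate at most $f'$. Step~3 takes time at most $P\le b(L)$. The proof of
Lemma~\ref{lem:round} uses probing times only in these two places. The proof of
Lemma~\ref{lem:learn} applies with $nP$ variables and prices at most $P$. Now
repeat the proof of Theorem~\ref{thm:main} with $P$ in place of $n$.
\end{proof}

\appendix

\section{Proofs from Section~\ref{sec:lp}}\label{app:learn}

\begin{proof}[Proof of Lemma~\ref{lem:learn}]
The minimum in \eqref{eq:phi} is attained by filling the pairs in increasing
order of $d_j+c_{is}$. The row of a cheapest box has total mass one, and all its
pairs have $d_j+c_{is}\le n+c_s^{\min}$. Hence
\[
 \phi_s(x)-c_s^{\min}=\int_0^n\Big(1-
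 \sum_{(i,j):\,d_j+c_{is}\le c_s^{\min}+v}x_{ij}\Big)_+dv .
\]
This function of $x$ takes values in $[0,n]$ and is $n$-Lipschitz in the $\ell_1$
norm.

The set $\X$ has an $\varepsilon/(8n)$-net in that norm of size at most
$\lceil8n^3/\varepsilon\rceil^{n^2}$. Draw
$O\big(n^2\varepsilon^{-2}(n^2\log(n/\varepsilon)+\log(1/\delta))\big)$
scenarios. By Hoeffding's inequality and a union bound, with probability at least
$1-\delta$ the sample mean of $\phi_s(x)-c_s^{\min}$ is within $\varepsilon/4$ of
its expectation at every point of the net. It is then within $\varepsilon/2$ on
all of $\X$.

Minimizing the sample mean is a linear program of polynomial size. Since
$c_s^{\min}$ does not depend on $x$, its solution minimizes $\Phi$ to within
$\varepsilon$.
\end{proof}

\section{Proofs from Section~\ref{sec:lb}}\label{app:cover}

A \emph{label cover} instance consists of a bipartite multigraph with edge set
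$E$, an alphabet $\Sigma$, and a possibly partial map $\pi_e:\Sigma\to\Sigma$ for
each edge. A labeling satisfies $e$ if $\pi_e$ sends the label of its left
endpoint to the label of its right endpoint. The \emph{value} of the instance is
the largest fraction of edges satisfied by a labeling. We use the following
result, which builds on Moshkovitz and Raz \cite{MR10}.

\begin{theorem}[Dinur and Steurer \cite{DS14}]\label{thm:ds}
For every constant $c>0$, given a label cover instance of size $\nu$ with
alphabet size at most $\nu$, it is NP-hard to distinguish value $1$ from value at
most $(\log\nu)^{-c}$.
\end{theorem}

\begin{proof}[Proof of Lemma~\ref{lem:cover}]
We follow \cite{Fei98} and keep track of the errors. Let $q=\lceil4/\eta\rceil$,
and use Theorem~\ref{thm:ds} with $c=46$. For large $\nu$, a no-instance has
value at most $q^{-9}$.

Give each left vertex as many \emph{clones} as its degree. There are
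$K=|E|\le\nu$ clones in total. There is one set for each pair $(v,\alpha)$ of a
clone and a label. Add empty sets to reach $N=\nu^2$ sets. A random element is
generated as follows.
\begin{enumerate}[nosep]
\item Choose a right vertex with probability proportional to its degree.
\item Independently for $k=1,\dots,q$, choose a uniform edge $e_k$ at this vertex
and a uniform clone $v_k$ of its left endpoint.
\item Choose a uniform function $h:\Sigma\to[q]$.
\end{enumerate}
The set $(v,\alpha)$ contains the element if $v_k=v$ and
$h(\pi_{e_k}(\alpha))=k$ for some $k$. Each $v_k$ is uniform over the $K$ clones.

Let $U$ consist of $\Theta(Nq^2)$ independent random elements. By Hoeffding's
inequality and a union bound over the $2^N$ families of sets, the following holds
with probability at least $0.99$. For every family, the fraction of $U$ left
uncovered is within $1/q$ of the probability that a random element is uncovered.

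\paragraph{Yes-instances.}
Take a labeling that satisfies all edges, and for each clone choose the set given
by the label of its vertex. Consider an element whose right vertex has label
$\beta$. It is covered by the set chosen for $v_k$, where $k=h(\beta)$.

\paragraph{No-instances.}
Fix $\ell$ sets, and let $\zeta=\ell/K$. We may assume that none is a padding
set. We may also assume $\zeta\le\ln(1/\eta)\le q$, since the claim is trivial
otherwise. Let $\Lambda_v$ be the list of labels chosen for clone $v$, so that
$\E|\Lambda_{v_k}|=\zeta$. Let $R_k=\pi_{e_k}(\Lambda_{v_k})$.

If $R_1,\dots,R_q$ are pairwise disjoint, the element is uncovered with
probability
\[
 (1-1/q)^{\sum_k|R_k|}\ge(1-1/q)^{\sum_k|\Lambda_{v_k}|}
\]
over the choice of $h$. By Jensen's inequality, the unconditional expectation of
the right side is at least
\[
 (1-1/q)^{q\zeta}\ge e^{-\zeta}\Big(1-\frac\zeta{q-1}\Big)
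 \ge e^{-\zeta}-\frac1q .
\]

We now bound the probability that two of the $R_k$ meet. By Markov's inequality,
some $\Lambda_{v_k}$ has more than $q^3$ labels with probability at most
$q\zeta/q^3\le1/q$. Let $p$ be the probability that $R_1$ meets $R_2$ and both
$\Lambda_{v_1}$ and $\Lambda_{v_2}$ have at most $q^3$ labels.

Label each left vertex with a uniform label from the list of a uniform clone.
Independently, label each right vertex by choosing a uniform incident edge $e$,
drawing a label for its left endpoint in the same way, and applying $\pi_e$. Use
an arbitrary label wherever this is undefined. This labeling satisfies a uniform
edge with probability at least $p/q^6$. Hence $p\le q^{-3}$.

A union bound over pairs of indices shows that two of the $R_k$ meet with
probability at most $1/q+q^2p\le2/q$. A random element is therefore uncovered
with probability at least $e^{-\zeta}-3/q$. The uncovered fraction of $U$ is at
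least $e^{-\zeta}-4/q\ge e^{-\zeta}-\eta$.
\end{proof}

\end{document}
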